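\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\bbS{\mathbb S}
\def\cG{\mathcal G}
\def\cL{\mathcal L}
\def\cF{\mathcal F}
\def\cR{\mathcal R}
\def\eps{\varepsilon}
\def\de{\mathrm d}
\def\bsig{\boldsymbol\sigma}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Ad}{Ad}

\title{Reverse Free Energy Subadditivity under High-Rank Lie Group Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sellke showed that free energy on a compact homogeneous space is subadditive under independent sums of Hamiltonians, provided one of them has invariant law. We ask how far from additive it can be. For two such Hamiltonians of size $O(N)$ on any homogeneous space of $SO(N)$, whose Gibbs measures have total relative entropy at most $sN$ with $s<\log 2$, we show that the gap is at most $-\frac N2\log(1-(e^s-1)^2)+o(N)$. Both the bound and the threshold are optimal on the sphere. The Hamiltonians need not be Gaussian or even continuous. A weaker bound holds for compact connected semisimple groups whose simple factors all have large rank. On the sphere we also find the optimal asymptotic bound for any fixed number of invariant summands in terms of their individual entropies.
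\end{abstract}

\section{A General Reverse Subadditivity Result}

Disordered systems are often built by superposing independent sources of randomness, and one would like to predict the free energy of the sum from its parts. Sellke \cite{S} found a general upper bound when the disorder is symmetric. This paper is about lower bounds.

Let a compact group $\cG$ act continuously and transitively on a compact metric space $\Sigma$, with invariant probability measure $\mu$. For bounded measurable $H:\Sigma\to\R$, define the partition function and the relative entropy of the Gibbs measure by
\[
 Z(H)=\int e^H\de\mu,\qquad \Ent(H)=\int \frac{e^H}{Z(H)}\log\frac{e^H}{Z(H)}\,\de\mu .
\]
If $H$ is random with law $\cL$, set $F(\cL)=\E\log Z(H)$. For independent $H_i\sim\cL_i$, write $\cL_1+\dots+\cL_k$ for the law of their sum, and put
\[
 \Gap(\cL_1,\dots,\cL_k)=F(\cL_1)+\dots+F(\cL_k)-F(\cL_1+\dots+\cL_k).
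\]
By \cite[Theorem 1.1]{S}, $\Gap(\cL_1,\cL_2)\ge0$ whenever $\cL_1$ is $\cG$-invariant. It is also observed there that the gap is small if the sum attains its annealed free energy, which is a property of the combined system. Can the gap be bounded from information about each summand separately?

On the discrete cube, small entropies do not force a small gap (Subsection~\ref{sub:ising}). For Lie groups of high rank we will see that they do. On every homogeneous space of $SO(N)$, total entropy $sN$ with $s<\log2$ gives
\begin{equation}\label{eq:headline}
 \Gap(\cL_1,\cL_2)\le-\frac N2\log\big(1-(e^s-1)^2\big)+o(N),
\end{equation}
under the hypotheses of Corollary~\ref{cor:SO}. Section~\ref{sec:sphere} refines this on the sphere.

Throughout, all objects depend on a parameter $N\to\infty$, and random Hamiltonians are assumed to satisfy
\begin{equation}\label{eq:size}
 \E\|H_i\|_\infty^2=O(N^2).
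\end{equation}
Let $\cG$ be a compact connected Lie group with a bi-invariant metric. The group enters our bound only through its adjoint action. For Haar-random $g\in\cG$, let
\[
 \tau(r)=\sup_{|P|=|Q|=1}\P\big[\,|\<P,\Ad_gQ\>|>r\,\big],
\]
where $P,Q$ range over the Lie algebra. We assume that
\begin{equation}\label{eq:tail}
 \tau(r)\le e^{-NI(r)+o(N)},\qquad 0<r<1,
\end{equation}
for a fixed $I\in C^1([0,1))$ with $I(0)=0$ and $I'>0$ on $(0,1)$. By monotonicity, \eqref{eq:tail} then holds uniformly for $r$ in compact sets. Define
\[
 S(r)=\int_0^r\frac{1-t}{1+t}\,I'(t)\,\de t,\qquad D(r)=\int_0^r\frac{t}{1+t}\,I'(t)\,\de t,
\]
so that $S+2D=I$.

\begin{theorem}\label{thm:main}
Let $\cG$ be a compact connected Lie group satisfying \eqref{eq:tail}, let $\Sigma$ be any homogeneous space for $\cG$, and fix $r_0\in(0,1)$.
\begin{enumerate}
\item[(a)] For every $\eps>0$ there is $c>0$ such that the following holds for large $N$. If $u,v$ are probability densities on $\Sigma$ with $\|u\|_\infty\|v\|_\infty\le e^{NS(r_0)}$, then for Haar-random $g$,
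\[
 \P\Big[\int u(g\bsig)v(\bsig)\,\mu(\de\bsig)\le e^{-ND(r_0)-\eps N}\Big]\le e^{-cN}.
\]
\item[(b)] If $\cL_1$ is $\cG$-invariant, \eqref{eq:size} holds, and $\Ent(H_1)+\Ent(H_2)\le NS(r_0)+o(N)$ with probability $1-o(1)$, then
\[
 \Gap(\cL_1,\cL_2)\le ND(r_0)+o(N).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We start with (a). Fix $\bsig_0\in\Sigma$ and replace $u,v$ by the densities $x\mapsto u(x\bsig_0)$ and $y\mapsto v(y^{-1}\bsig_0)$ on $\cG$. The integral becomes the convolution $u*v(g)=\int_{xy=g}u(x)v(y)$. Here $\int_{xy=g}$ denotes Haar integration in $x$, or equivalently in $y$. We will run the heat flow on both factors and follow a negative moment of a nonlinear version of this convolution.

\medskip\noindent\emph{Step 1: the nonlinearity.}
Let $s_0=S(r_0)$. For small $\eta>0$, put $S_\eta(r)=\int_0^r\frac{1-t-\eta}{1+t+\eta}I'(t)\,\de t$ and define $r_1<1-\eta$ by $S_\eta(r_1)=s_0$. Then $r_1\to r_0$ as $\eta\to0$. Let $\varrho=S_\eta^{-1}$ on $[0,s_0]$, extended to $\R$ by the constants $0$ and $r_1$. Set
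\[
 K(s)=\int_0^s\frac{\de s'}{1-\varrho(s')-\eta}.
\]
The substitution $s=S_\eta(r)$ shows that $2K(s)-s=I(\varrho(s))$ on $[0,s_0]$. For $s\le0$ we have $2K(s)-s\le s$. Since $K(s_0)-s_0=(I(r_1)-s_0)/2$, we may fix $\eta$ so that
\begin{equation}\label{eq:eta}
 K(s_0)-s_0\le D(r_0)+\eps/3 .
\end{equation}

Let $\log\psi$ be the smooth convex function obtained by mollifying $\ell\mapsto NK(\ell/N)$ at scale $1$. Then $\log\psi(\ell)=NK(\ell/N)+O(1)$ and $\psi\le\psi'\le O(1)\psi$. Convexity of $\log\psi$ gives, uniformly in $\ell$,
\begin{equation}\label{eq:psi1}
 \psi''-\psi'\ge\Big(1-\frac{\psi}{\psi'}\Big)\frac{(\psi')^2}{\psi}
 =\big(\varrho(\ell/N)+\eta+o(1)\big)\frac{(\psi')^2}{\psi}.
\end{equation}
Moreover, writing $\ell_-=\max(-\ell,0)$,
\begin{equation}\label{eq:psi2}
 \psi(\ell)^2e^{-\ell}\le \exp\big(NI(\varrho(\ell/N))-\ell_-+O(\sqrt N)\big)\qquad\text{for }\ell\le Ns_0+2\sqrt N.
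\end{equation}

\medskip\noindent\emph{Step 2: the flow.}
Let $u_t=e^{t\Delta}u$ and $v_t=e^{t\Delta}v$. These are smooth and positive for $t>0$, and their sup norms do not increase. Define
\[
 W_t(g)=\int_{xy=g}\psi(\ell),\qquad \ell=\log u_t(x)+\log v_t(y)\le Ns_0,
\]
with $\psi(-\infty)=0$. Then $W_t\to W_0$ in $L^1$ as $t\to0$, and $W_t\to\psi(0)=e^{O(1)}$ as $t\to\infty$. Since $\psi(\ell)e^{-\ell}$ is increasing, \eqref{eq:eta} gives
\begin{equation}\label{eq:W0}
 W_0\le e^{ND(r_0)+\eps N/2}\;u*v .
\end{equation}

Let $\nabla^L$ and $\nabla^R$ be the Lie algebra valued gradients defined by the curves $e^{\theta P}x$ and $xe^{\theta P}$, so that $\nabla^Lf(x)=\Ad_x\nabla^Rf(x)$. Put $a(x)=\nabla^L\log u_t(x)$ and $b(y)=\nabla^R\log v_t(y)$. The Laplacian is bi-invariant, so it may be placed on either variable:
\[
 \Delta W_t=\int_{xy=g}\big(\psi'\,\Delta\log u_t+\psi''|a|^2\big)=\int_{xy=g}\big(\psi'\,\Delta\log v_t+\psi''|b|^2\big).
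\]
As $\partial_t\log u_t=\Delta\log u_t+|a|^2$, and similarly for $v_t$, we obtain
\begin{equation}\label{eq:flow}
 \partial_tW_t=2\Delta W_t-\mathcal D_t,\qquad \mathcal D_t(g)=\int_{xy=g}(\psi''-\psi')(|a|^2+|b|^2)\ge0 .
\end{equation}

\medskip\noindent\emph{Step 3: the gradient estimate.}
Fix $t>0$. Take a smooth partition of unity $\chi_i(\xi)=\chi(\xi/\sqrt N-i)$, $i\in\mathbb Z$, with $\chi\ge0$ supported in $[-1,1]$. Let
\[
 X_{ij}(\xi,\xi')=\psi(\xi+\xi')\chi_i(\xi)\chi_j(\xi'),\qquad \ell_{ij}=(i+j)\sqrt N,\qquad r_{ij}=\varrho(\ell_{ij}/N)+\eta/2 .
\]
Then $W_t=\sum W_{ij}$, where $W_{ij}(g)=\int_{xy=g}X_{ij}(\log u_t(x),\log v_t(y))$. Only indices with $i,j\le s_0\sqrt N+1$ and $\ell_{ij}\le Ns_0+2\sqrt N$ contribute. Also $\sum_{i,j}|\partial_kX_{ij}|\le(1+o(1))\psi'$ for $k=1,2$.

The main point is to compute the left gradient of $W_{ij}$ through $u_t$ and its right gradient through $v_t$:
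\[
 |\nabla W_{ij}(g)|^2=\<\nabla^LW_{ij},\Ad_g\nabla^RW_{ij}\>
 =\int_{xy=g}\int_{x'y'=g}\partial_1X_{ij}\;\partial_2X_{ij}\;\<a(x),\Ad_gb(y')\>.
\]
Here $\partial_1X_{ij}$ is evaluated at the pair $(x,y)$ and $\partial_2X_{ij}$ at $(x',y')$. With $x$ and $y'$ as integration variables, the vectors $a(x)$ and $b(y')$ do not depend on $g$. We split the integral according to whether $|\<a,\Ad_gb\>|\le r_{ij}|a||b|$, and find
\[
 |\nabla W_{ij}|^2\le r_{ij}\Big(\int_{xy=g}|\partial_1X_{ij}||a|\Big)\Big(\int_{xy=g}|\partial_2X_{ij}||b|\Big)+B_{ij}(g)^2 ,
\]
where $B_{ij}^2$ is the integral of $|\partial_1X_{ij}||\partial_2X_{ij}||a||b|$ over the remaining region. The integrand vanishes unless $u_t(x)v_t(y')\ge e^{\ell_{ij}-2\sqrt N}$. Integrating first over $g$ and using \eqref{eq:tail} and \eqref{eq:psi2},
\begin{align*}
 \E B_{ij}^2&\le e^{O(\sqrt N)}\,\tau(r_{ij})\,\psi(\ell_{ij})^2e^{-\ell_{ij}}\,\|\nabla u_t\|_1\|\nabla v_t\|_1\\
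 &\le e^{-c_1N-(\ell_{ij})_-+o(N)}\,\|\nabla u_t\|_1\|\nabla v_t\|_1,
\end{align*}
where $c_1=\min_{0\le r\le r_1}(I(r+\eta/2)-I(r))>0$. The sum of $e^{-(\ell_{ij})_-/2}$ over contributing indices is $O(N)$. By the triangle inequality in $L^2$, the function $B_t=\sum B_{ij}$ satisfies
\begin{equation}\label{eq:bad}
 \E B_t^2\le e^{-c_1N+o(N)}\|\nabla u_t\|_1\|\nabla v_t\|_1 .
\end{equation}

Taking square roots, applying AM--GM and summing over $i,j$ yields $|\nabla W_t|\le M+B_t$, with
\[
 M=\int_{xy=g}\sqrt{\varrho(\ell/N)+\eta/2+o(1)}\;\,\psi'\;\frac{|a|+|b|}2 .
\]
Since $\frac{\varrho+\eta/2}{\varrho+\eta}\le1-\frac\eta2$, Cauchy--Schwarz and \eqref{eq:psi1} give $2M^2\le(1-\eta/3)W_t\mathcal D_t$. Choose $\theta\in(0,1)$ with $(1+\theta)^2(1-\eta/3)\le1$. Then
\begin{equation}\label{eq:grad}
 2(1+\theta)|\nabla W_t|^2\le W_t\mathcal D_t+O(1)B_t^2 .
\end{equation}
All these estimates are uniform in $t,u,v$.

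\medskip\noindent\emph{Step 4: integration in time.}
Let $\zeta=e^{-c_1N/4}$. By \eqref{eq:flow}, integration by parts and \eqref{eq:grad},
\[
 \frac{\de}{\de t}\E(W_t+\zeta)^{-\theta}
 =\theta\,\E\,\frac{(W_t+\zeta)\mathcal D_t-2(1+\theta)|\nabla W_t|^2}{(W_t+\zeta)^{2+\theta}}
 \ge-O(1)\,\zeta^{-3}\,\E B_t^2 .
\]
The error is controlled by entropy dissipation:
\[
 \int_0^\infty\|\nabla u_t\|_1^2\,\de t\le\int_0^\infty\!\!\int\frac{|\nabla u_t|^2}{u_t}\,\de t=\int u\log u\le Ns_0,
\]
and likewise for $v$. Hence \eqref{eq:bad} gives $\E(W_0+\zeta)^{-\theta}\le\psi(0)^{-\theta}+o(1)=O(1)$. By Markov's inequality, $\P[W_0\le e^{-\eps N/2}]$ is exponentially small. Together with \eqref{eq:W0}, this proves (a).

\medskip\noindent\emph{Step 5: proof of (b).}
Let $f$ be a probability density with $\int f\log f=E$. Then $\int f\log_+f\le E+1$, so $\{f\le e^{E+2}\}$ has mass at least $1/(E+2)$ under $f\mu$. Restricting to this set, we get a probability density $\tilde f$ with
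\[
 \tilde f\le(E+2)e^{E+2},\qquad f\ge\tilde f/(E+2).
\]
By invariance we may replace $H_1$ by $H_1\circ g$ for an independent Haar-random $g$. Apply (a), conditionally on $H_1,H_2$ and with a slightly larger $r_0$, to the truncated Gibbs densities. For each $\eps>0$ we get, with probability $1-o(1)$,
\[
 \log Z(H_1)+\log Z(H_2)-\log Z(H_1\circ g+H_2)\le ND(r_0)+\eps N .
\]
The left side is always at most $2\|H_2\|_\infty$. By \eqref{eq:size}, the exceptional event contributes at most $o(N)$ to its expectation.
\end{proof}

\begin{remark}
The closest earlier results known to us concern intersections of sets. For compact Lie groups whose simple factors have rank at least of order $N$, Ellis, Kindler, Lifshitz and Minzer \cite[Theorem 2.3]{EKLM} prove a mixing estimate which gives $\mu(A\cap gB)\approx\mu(A)\mu(B)$ for most $g$ when $\mu(A),\mu(B)\ge e^{-c\sqrt N}$. Klartag and Regev \cite{KR} treat sections of a spherical set of measure $e^{-cN^{1/3}}$ by a random subspace. In their ranges, these estimates are more precise than ours. Theorem~\ref{thm:main} reaches sets of measure $e^{-\Theta(N)}$, as is needed for extensive free energies. At that scale, Barnes, \"Ozg\"ur and Wu \cite{BOW} found the sharp intersection bound on the sphere when one of the two sets is a cap. For convex cones, the threshold for a nontrivial intersection is given in \cite{ALMT}. In a different direction, for Gaussian disorder on a finite transitive space the free energy is concave in the invariant covariance \cite[Proposition 5.5]{CHI}.

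Running the heat flow on powers of the factors is a known way to prove convolution inequalities, see \cite{CLL,BB}. The additional ingredient here is Step 3.
\end{remark}

\section{Examples}

We now verify \eqref{eq:tail} for specific groups and examine the sharpness of the resulting bounds.

\subsection{Homogeneous Spaces of Orthogonal Groups}\label{sub:SO}

Spheres, Stiefel manifolds and Grassmannians are homogeneous for $SO(N)$. Allowing products of such groups covers all the spherical state spaces in \cite[Section 2]{S}, including those of the multi-species and two-replica models.

\begin{corollary}\label{cor:SO}
Let $\Sigma$ be a homogeneous space for a finite product $\cG=\prod_jSO(N_j)$ with all $N_j\ge N$, and fix $0\le s<\log2$. Suppose $\cL_1$ is $\cG$-invariant, \eqref{eq:size} holds, and $\Ent(H_1)+\Ent(H_2)\le sN+o(N)$ with probability $1-o(1)$. Then \eqref{eq:headline} holds.
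\end{corollary}

\begin{proof}
It suffices to prove \eqref{eq:tail} with $I(r)=-\log(1-r)$, since then $S(r)=\log(1+r)$ and $D(r)=-\frac12\log(1-r^2)$.

First let $\cG=SO(N)$, with $|P|^2=\frac12\mathrm{Tr}(P^\top P)$. After conjugation, $P=\sum_ip_i\,e_{2i-1}\wedge e_{2i}$ with $\sum p_i^2=1$ and $|p_i|$ decreasing. Fix $k$ and let $P_0$ be the sum of the first $k$ terms, so that $\|P-P_0\|_{\rm op}\le k^{-1/2}$. Define $Q_0$ in the same way. The function
\[
 g\mapsto\<P,gQg^\top\>-\<P_0,gQ_0g^\top\>
\]
has mean zero and is $O(k^{-1/2})$-Lipschitz in Hilbert--Schmidt norm. By concentration on $SO(N)$ \cite[Chapter 5]{M}, its absolute value exceeds $\eps$ with probability at most $2e^{-cNk\eps^2}$.

Let $M$ be the upper left $2k\times2k$ corner of $g$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Then
\[
 |\<P_0,gQ_0g^\top\>|\le\|\wedge^2M\|_{\rm op}=\sigma_1\sigma_2 .
\]
On the set of contractions, $M$ has density $e^{o(N)}\det(\mathrm{Id}-M^\top M)^{(N-4k-1)/2}$ \cite[Chapter 2]{M}. This determinant is at most $(1-\sigma_1^2)(1-\sigma_2^2)\le(1-\sigma_1\sigma_2)^2$. Therefore
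\[
 \tau(r)\le e^{o(N)}(1-r+\eps)^N+2e^{-cNk\eps^2}.
\]
Taking $k$ large depending on $\eps$, and then $\eps$ small, proves \eqref{eq:tail}.

For a product, $X=\<P,\Ad_gQ\>$ equals $\sum_j|P_j||Q_j|X_j$. Each $X_j$ is a variable of the type just considered, and the weights sum to at most $1$. By convexity, for $\lambda>0$,
\[
 \E e^{\lambda N|X|}\le\max_j\E e^{\lambda N|X_j|}\le\exp\Big(N\sup_{0\le t<1}(\lambda t-I(t))+o(N)\Big).
\]
Since $I$ is convex, Markov's inequality with $\lambda=I'(r)$ completes the proof.
\end{proof}

Applied to normalized indicators, Theorem~\ref{thm:main}(a) shows that arbitrary measurable subsets of these spaces satisfy
\[
 \mu(A\cap gB)^{2/N}\ge2\big(\mu(A)\mu(B)\big)^{1/N}-1-o(1)
\]
with probability $1-o(1)$.

To see that Corollary~\ref{cor:SO} is sharp, take the unit sphere $\bbS^{N-1}$ and independent uniform points $z_1,\dots,z_k$ on it. For $q_i\in[0,1)$ and a large constant $C$, let
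\begin{equation}\label{eq:caps}
 H_i(x)=-CN\cdot1\{x\cdot z_i<\sqrt{q_i}\}.
\end{equation}
The cap $\{H_i=0\}$ has measure $(1-q_i)^{N/2}e^{o(N)}$. So $F(\cL_i)\ge\frac N2\log(1-q_i)-o(N)$ and $\Ent(H_i)\le-\frac N2\log(1-q_i)+o(N)$. With high probability the $z_i$ are nearly orthogonal, and then the intersection of the caps lies in a cap of height $(\sum q_i)^{1/2}-o(1)$. If $\sum q_i<1$, it follows that
\begin{equation}\label{eq:capgap}
 \Gap(\cL_1,\dots,\cL_k)\ge N\delta(q_1,\dots,q_k)-o(N),\qquad
 \delta(q_1,\dots,q_k):=\frac12\log\frac{\prod_i(1-q_i)}{1-\sum_iq_i}.
\end{equation}
For $k=2$ and $q_1=q_2=1-e^{-s}$, this matches \eqref{eq:headline}. If $\sum q_i\ge1$, then $\Gap/N$ can be made arbitrarily large by increasing $C$. So the threshold $\log2$ is optimal as well.

\subsection{Other Semisimple Groups}

A cruder estimate applies to all semisimple groups with large factors, including $SU(N)$ and $Sp(N)$. We do not claim that its constants or its exponent are optimal.

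\begin{corollary}
Let $\cG$ be a compact connected semisimple Lie group whose simple factors all have dual Coxeter number at least $N$, and fix $0\le s\le1/24$. On any homogeneous space for $\cG$, Hamiltonians as in Corollary~\ref{cor:SO} satisfy
\[
 \Gap(\cL_1,\cL_2)\le5s^{3/2}N+o(N).
\]
\end{corollary}

\begin{proof}
Use the Killing metric on a simple factor. Its roots have length at most $N^{-1/2}$. So $X=\<P,\Ad_gQ\>$ satisfies $\Delta X=-X$ and $|\nabla X|=|[P,\Ad_gQ]|\le N^{-1/2}$. Integration by parts gives $\E X^{2k}\le\frac{2k-1}N\E X^{2k-2}$, whence $\E\cosh(\lambda X)\le e^{\lambda^2/2N}$. This bound passes to several factors by convexity, as above. Thus \eqref{eq:tail} holds with $I(r)=r^2/2$. For $r\le1/2$ we then have $S(r)\ge r^2/6$ and $D(r)\le r^3/3$. Take $r_0=\sqrt{6s}$, or let $r_0\downarrow0$ if $s=0$.
\end{proof}

\subsection{Ising Spins}\label{sub:ising}

Let $A_1,A_2\subseteq\{-1,1\}^N$ be independent subcubes, each fixing $\lceil N^{2/3}\rceil$ random coordinates to random signs. The Hamiltonians $H_i=-N\cdot1_{A_i^c}$ are invariant in law under all symmetries of the cube. Their entropies and free energies are $O(N^{2/3})$ in absolute value. However, about $N^{1/3}$ coordinates are fixed by both, so $A_1\cap A_2=\emptyset$ with high probability. Hence $\Gap(\cL_1,\cL_2)=N-o(N)$. Unlike subadditivity, the reverse inequality depends on which group is acting.

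\section{Refinement for Spherical Hamiltonians}\label{sec:sphere}

On $\Sigma=\bbS^{N-1}$, the caps \eqref{eq:caps} remain extremal when each entropy is prescribed separately. Recall $\delta$ from \eqref{eq:capgap}.

\begin{theorem}\label{thm:sphere}
Fix $q_1,\dots,q_k\ge0$ with $\sum q_i<1$, and let $\delta=\delta(q_1,\dots,q_k)$.
\begin{enumerate}
\item[(a)] Let $f_i\le(1-q_i)^{-N/2}$ be probability densities on $\bbS^{N-1}$, and let $U_i\in O(N)$ be independent and Haar-random. For each $\eps>0$, with probability $1-o(1)$ uniformly in the $f_i$,
\[
 \int\prod_if_i(U_ix)\,\mu(\de x)\ge e^{-N\delta-\eps N}.
\]
\item[(b)] If the laws $\cL_i$ are $O(N)$-invariant, \eqref{eq:size} holds, and $\Ent(H_i)\le-\frac N2\log(1-q_i)+o(N)$ with probability $1-o(1)$, then
\[
 \Gap(\cL_1,\dots,\cL_k)\le N\delta+o(N).
\]
\end{enumerate}
\end{theorem}

Note that $\delta(q,0)=0$. Thus, in the setting of (b), Sellke's inequality is tight up to $o(N)$ as soon as one summand has entropy $o(N)$ and the other has entropy $O(N)$. The latter may be deep in its low temperature phase. For measurable sets, (a) and Markov's inequality give, with probability $1-o(1)$,
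\[
 \mu(A)^{2/N}+\mu(B)^{2/N}-1-o(1)\le\mu(A\cap UB)^{2/N}\le\mu(A)^{2/N}\mu(B)^{2/N}+o(1).
\]
On the exponential scale, the lower bound extends \cite{BOW} from a cap to an arbitrary second set.

Theorem~\ref{thm:sphere} reduces to a symmetrization statement. For $\lambda>0$ and a function $X$ of a Haar-random $U\in O(N)$, let
\[
 \cR[X]=-\frac N\lambda\log\E\, e^{-\lambda X/N}.
\]
This functional is monotone and commutes with adding constants.

\begin{proposition}\label{prop:sym}
Fix $C,\lambda,\eps>0$ and $s\in[0,C]$, and let $N$ be large. Let $H$ be measurable with $|H|\le CN$, and let $f\le e^{Ns}$ be a probability density. Then there is a probability density $f^\circ\le e^{(3C+4)N}$, depending only on $x_1$ and supported on $\{1-x_1^2\ge e^{-2s-\eps}\}$, such that
\[
 \cR\Big[\log\int e^{H(Ux)}f\,\de\mu\Big]\ge\cR\Big[\log\int e^{H(Ux)}f^\circ\,\de\mu\Big]-\eps N .
\]
\end{proposition}

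\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Let $k=2$ and $\zeta=e^{-N(\delta+1)}$. The quantity
\[
 \Lambda(f_1,f_2)=\cR\Big[\log\Big(\zeta+\int f_1(Ux)f_2(x)\,\de\mu\Big)\Big]
\]
is symmetric in $f_1,f_2$. Apply Proposition~\ref{prop:sym} to $f_2$ with $H=\log(f_1+\zeta)$, and then to $f_1$ with $H=\log(f_2^\circ+\zeta)$. We get $\Lambda(f_1,f_2)\ge\Lambda(f_1^\circ,f_2^\circ)-2\eps N$, where $f_i^\circ$ is supported on $\{x_1^2\le q_i+\eps\}$.

With probability $1-o(1)$ we have $|U_{11}|\le N^{-1/4}$. On this event, the joint density of $(t_1,t_2)=((Ux)_1,x_1)$ under $\mu$, relative to the product of its marginals, is
\[
 e^{o(N)}\Big(\frac{1-t_1^2-t_2^2}{(1-t_1^2)(1-t_2^2)}\Big)^{N/2}=e^{-N\delta(t_1^2,t_2^2)+o(N)},
\]
uniformly on compact subsets of the open unit disc. Since $\delta$ is nondecreasing in each argument, $\int f_1^\circ(Ux)f_2^\circ(x)\,\de\mu\ge e^{-N\delta-O(\eps)N}$ on this event. Off the event we use the lower bound provided by $\zeta$. As $\eps$ is arbitrary, $\Lambda(f_1,f_2)\ge-N\delta-o(N)$ for each fixed $\lambda$. Markov's inequality now gives, for $\eps\in(0,1)$,
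\[
 \P\Big[\zeta+\int f_1(Ux)f_2(x)\,\de\mu\le e^{-N\delta-\eps N}\Big]\le e^{-\lambda\eps+o(1)}.
\]
Taking $\lambda$ large proves (a) for $k=2$.

On the event in (a) for $k=2$, the normalized product $f_1(U_1x)f_2(U_2x)$ is at most $e^{\eps N}(1-q_1-q_2)^{-N/2}$. So (a) follows by induction, because $\delta(q_1,q_2)+\delta(q_1+q_2,q_3,\dots,q_k)=\delta(q_1,\dots,q_k)$. Part (b) follows from (a) as in Step 5 of the proof of Theorem~\ref{thm:main}.
\end{proof}

To prove Proposition~\ref{prop:sym}, we minimize a penalized free energy and use the second variation to show that the minimizer is axially symmetric. This strategy comes from the study of stable hypersurfaces \cite{BCE}, and the barycenter penalty from \cite{BBJ}. We need one fact about Gibbs measures, which is proved in Appendix~\ref{app}. Write $y=(0,x_2,\dots,x_N)$ and $y\wedge p=(y_ip_j-y_jp_i)_{i<j}$.

\begin{lemma}\label{lem:pert}
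There is an $O(N)$-invariant random polynomial $h$ of degree at most $N$, with $|h|\le N^{7/8}$ on $\bbS^{N-1}$, with the following property. Uniformly over deterministic probability measures $\pi$ and measurable $p:\bbS^{N-1}\to\R^N$ with $|p|\le1$, the Gibbs average $\<\cdot\>$ for $e^h\pi$ satisfies
\[
 \E\big|\<y\wedge p\>\big|^2\le\E\big|\<\,|p|\,y\>\big|^2+o(1).
\]
\end{lemma}

\subsection{A Variational Problem}

For fixed $N$, both sides of the inequality in Proposition~\ref{prop:sym} are $L^1$-continuous in $(e^H,f)$, uniformly over admissible $f^\circ$. By applying the heat semigroup to $e^H$ and $f$, we may therefore assume that $H$ is smooth and that $f$ is smooth and positive.

Let $\tilde H(x)=H(Ux)+h(x)$ with $h$ independent of $U$, so that $|\tilde H|\le(C+1)N$. Set
\[
 \cF(\phi)=\cR\Big[\E^h\log\int e^{\tilde H+\phi}\de\mu\Big].
\]
This functional is rotation invariant. Given $\phi$, let $\<\cdot\>$ be the Gibbs average for $\tilde H+\phi$. Let $\E_\phi$ be expectation over $(U,h)$, with the law of $U$ tilted by the exponential weight appearing in $\cF(\phi)$. Under $\E_\phi$, the field $h$ keeps its law and remains independent of $U$. The averaged Gibbs measure $\E_\phi\<\cdot\>$ has density $e^{\phi+w}$, where
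\[
 w(x)=\log\E_\phi\Big[e^{\tilde H(x)}\Big/\int e^{\tilde H+\phi}\de\mu\Big].
\]
The function $w$ is smooth. Its oscillation is at most $2(C+1)N$, and its Lipschitz constant is bounded independently of $\phi$. Two applications of Jensen's inequality give
\begin{equation}\label{eq:tangent}
 \cF(\tilde\phi)\le\cF(\phi)+\log\int e^{\tilde\phi+w}\de\mu\qquad\text{for all }\tilde\phi .
\end{equation}

Fix a small $\eta>0$, and let
\[
 L=\frac{3(C+1)}{\eta^2},\qquad \Gamma(t)=\eta\,t\log t+L\int_0^t\log(1+e^{-Ns}t')\,\de t'.
\]
Note that $t\Gamma''(t)\in[\eta,\eta+L]$. For continuous $\phi$ and a continuous positive probability density $\rho$ with barycenter $m=\int x\rho\,\de\mu$, define
\[
 J(\phi,\rho)=\cF(\phi)+\int\big(\rho\log\rho-\rho\phi+\Gamma(\rho)\big)\de\mu-\frac{\eta N}2|m|^2 .
\]
The constants $C_1,C_2,c_2,\alpha$ below depend only on $C$ and $\eta$.

\begin{lemma}\label{lem:exist}
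$J$ has a smooth minimizer $(\phi,\rho)$ for which $\phi$ has oscillation at most $C_1N$.
\end{lemma}

\begin{proof}
Given any pair $(\phi,\rho)$, consider the convex functional on probability densities
\[
 Q(\tilde\rho)=\cF(\phi)+\int\big(\tilde\rho\,(w-\eta N\,m\cdot x)+\Gamma(\tilde\rho)\big)\de\mu+\frac{\eta N}2|m|^2 .
\]
Nonnegativity of the relative entropy of $\rho$ with respect to $e^{\phi+w}$ gives $Q(\rho)\le J(\phi,\rho)$. By \eqref{eq:tangent}, $J(\log\tilde\rho-w,\tilde\rho)\le Q(\tilde\rho)$. The minimizer of $Q$ is given by
\[
 \Gamma'(\tilde\rho)=\mathrm{const}-w+\eta N\,m\cdot x .
\]
Now $\Gamma'(t)$ is a smooth bi-Lipschitz function of $\log t$. So this step does not increase $J$, and it produces a smooth pair $(\tilde\phi,\log\tilde\rho)$ with oscillations at most $C_1N$ and with Lipschitz constants bounded independently of $(\phi,\rho)$. Since $J$ is unchanged by adding constants to $\phi$, Arzel\`a--Ascoli yields a minimizer. One more application of the step makes it smooth.
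\end{proof}

Fix this minimizer, rotated so that $m$ is a multiple of $e_1$, and write $\nu=\rho\mu$. The first order conditions are
\begin{equation}\label{eq:EL}
 \E_\phi\<\cdot\>=\nu,\qquad \phi=\log\rho+\Gamma'(\rho)-\eta N\,m\cdot x+\mathrm{const}.
\end{equation}
Every realization of the Gibbs measure has density at most $e^{(C_1+2C+2)N}$. Hence there is $\alpha\in(0,1)$ such that for every linear subspace $V$ of dimension at most $3$,
\begin{equation}\label{eq:spread}
 \big\<1\{\mathrm{dist}(x,V)<\alpha\}\big\>\le e^{-N}.
\end{equation}

\subsection{Axial Symmetry of the Minimizer}

\begin{lemma}\label{lem:axial}
For $N$ large depending only on $C,\lambda,\eta$, the functions $\phi$ and $\rho$ depend only on $x_1$.
\end{lemma}

\begin{proof}
Put $\kappa=1+\rho\Gamma''(\rho)\in[1+\eta,L+2]$ and $\omega=1-1/\kappa\ge\eta/2$. We write $\|\cdot\|$ for the $L^2(\nu)$ norm.

\medskip\noindent\emph{Step 1: stability.}
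The Hessian of $\cF$ at $\phi$ is
\begin{equation}\label{eq:hess}
 \cF''(\xi,\xi')=\nu(\xi\xi')-\E_\phi\<\xi\>\<\xi'\>-\frac\lambda N\,\mathrm{Cov}_\phi\big(\E^h\<\xi\>,\E^h\<\xi'\>\big).
\end{equation}
For $\nu(\chi)=0$, minimality along $(\phi+t\xi,\rho(1+t\chi))$ gives
\[
 \cF''(\xi,\xi)-2\nu(\xi\chi)+\nu(\kappa\chi^2)\ge\eta N|\nu(x\chi)|^2 .
\]
By density this holds for all bounded measurable test functions. Taking $\xi=0$ and $\chi=e\cdot(x-m)$, with $e$ a top eigenvector of the covariance matrix of $\nu$, we get
\begin{equation}\label{eq:cov}
 \|\mathrm{Cov}_\nu(x)\|_{\rm op}\le\frac{L+2}{\eta N}.
\end{equation}
Taking instead $\chi=\xi/\kappa-\nu(\xi/\kappa)$, we get
\begin{equation}\label{eq:stab}
 \E_\phi\<\xi\>^2+\eta N\big|\nu\big((x-m)\xi/\kappa\big)\big|^2\le\nu(\omega\xi^2)+(L+2)\,\nu(\xi/\kappa)^2 .
\end{equation}

\medskip\noindent\emph{Step 2: rotation invariance.}
By invariance and \eqref{eq:EL}, the first derivative of $\cF$ at $\phi\circ O$ is the measure $(\rho\circ O)\mu$ for every rotation $O$. Differentiate along $\Omega_{ij}=x_i\partial_j-x_j\partial_i$ for $2\le i<j$. Since $\Omega_{ij}\phi=\kappa\,\Omega_{ij}\log\rho$ by \eqref{eq:EL}, we find
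\[
 \cF''(\xi,\Omega_{ij}\phi)=\nu(\xi\,\Omega_{ij}\phi/\kappa).
\]
The vector $\Psi=(\Omega_{ij}\phi)$ equals $y\wedge p$, where $p$ is the component of $\nabla\phi$ orthogonal to $e_1$ and $y$. Let $a=|\Psi|=|y||p|$.

The lemma asserts that $\Psi\equiv0$. Suppose this fails along a sequence $N\to\infty$, and rescale $p,\Psi,a$ by a constant so that $\|a\|=1$. Summing the last display over $i,j$ and using \eqref{eq:hess}, for every bounded vector valued $\Xi$ with $\|\Xi\|\le1$ we have
\begin{equation}\label{eq:ward}
 \big|\nu(\omega\,\Xi\cdot\Psi)-\E_\phi\<\Xi\>\cdot\<\Psi\>\big|\le\lambda/N .
\end{equation}

\medskip\noindent\emph{Step 3: uniform integrability.}
This step replaces any quantitative regularity assumption on $H$. If $x'$ is at distance at least $\alpha$ from $\mathrm{span}(e_1,y,p(x))$, then the projection of $y'/|y'|$ onto the plane of $y$ and $p(x)$ has norm at most $\sqrt{1-\alpha^2}$. In that case
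\[
 \Psi(x)\cdot\Psi(x')\le\sqrt{1-\alpha^2}\;a(x)a(x').
\]
For $T\ge1$, let $\xi=(a-T)_+$ and use $\Xi=\xi\Psi/a$ in \eqref{eq:ward}. By \eqref{eq:spread} and Cauchy--Schwarz, the other pairs $(x,x')$ contribute at most $e^{-N/2}$. Using $a\le\xi+T$ and \eqref{eq:stab}, we obtain, uniformly in $T$,
\begin{align*}
 \nu(\omega\xi^2)\le\nu(\omega\xi a)&\le\sqrt{1-\alpha^2}\;\E_\phi\<\xi\>\<a\>+o(1)\\
 &\le\sqrt{1-\alpha^2}\;\nu(\omega\xi^2)+(L+2)\nu(\xi)^2+T\nu(\xi)+o(1).
\end{align*}
Let $G(T)=\nu((a-T)_+^2)$, so that $G'(T)=-2\nu(\xi)$. Since $\nu(\xi)\le1$, we have shown that $G\le-C_2TG'+\eps_N$ with $\eps_N\to0$. Thus $T^{1/C_2}(G-\eps_N)$ is nonincreasing, and $G(T)\le T^{-1/C_2}+\eps_N$.

Put $E_T=\{a\le2T,\ |y|\ge\alpha\}$. Using \eqref{eq:spread} with $V=\R e_1$, we conclude that for fixed $T$,
\begin{equation}\label{eq:UI}
 \nu(a^21_{E_T^c})\le4T^{-1/C_2}+o(1).
\end{equation}
In particular $\nu(a^21_{E_T})\ge1/2$ for a suitable constant $T$. This gives $\nu(|y|a/\kappa)\ge c_2>0$.

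\medskip\noindent\emph{Step 4: an unstable direction.}
Apply \eqref{eq:stab} to each coordinate of $|p|y$ and sum:
\[
 \E_\phi\big|\<|p|y\>\big|^2+\eta N\big\|\nu\big((x-m)\otimes y\,|p|/\kappa\big)\big\|_{\rm HS}^2
 \le\nu(\omega a^2)+(L+2)\big|\nu(y|p|/\kappa)\big|^2 .
\]
The matrix on the left has trace $\nu(|y|a/\kappa)$, so the second term is at least $\eta c_2^2$. The last term on the right is $o(1)$. Indeed, on $\{|y|\ge\alpha\}$ we use $\nu(y)=0$, \eqref{eq:cov} and $|p|\le a/\alpha$, and on the complement we use \eqref{eq:spread}. Evaluating $\nu(\omega a^2)$ by \eqref{eq:ward} with $\Xi=\Psi$, we arrive at
\[
 \E_\phi\big|\<y\wedge p\>\big|^2-\E_\phi\big|\<|p|y\>\big|^2\ge\eta c_2^2-o(1).
\]
Replacing $p$ by $p1_{E_T}$ changes each term on the left by at most $2\nu(a^21_{E_T^c})^{1/2}$. By \eqref{eq:UI}, for a large fixed $T$ the difference remains at least $\eta c_2^2/2$. But $p1_{E_T}$ is deterministic and bounded by $2T/\alpha$. This contradicts Lemma~\ref{lem:pert}, applied conditionally on $U$ with $\pi\propto e^{H(Ux)+\phi}\mu$.
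\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sym}]
Write $\mathcal A(f)=\cR[\log\int e^{H(Ux)}f\,\de\mu]\le CN$. Comparing the minimizer with the pair $(\log f,f)$ gives
\begin{equation}\label{eq:upper}
 J(\phi,\rho)\le\mathcal A(f)+N^{7/8}+\eta CN+L .
\end{equation}
By \eqref{eq:EL}, $\log\rho-\phi=w$. Therefore
\begin{equation}\label{eq:lower}
 J(\phi,\rho)\ge\cF(\phi)+\nu(w)+\int\Gamma(\rho)\,\de\mu-\eta N/2 .
\end{equation}
Jensen's inequality gives $\cF(\phi)+\nu(w)\ge-(C+1)N$. The integral of $\Gamma(\rho)$ is nonnegative, and is also at least $L\nu(\log(1+e^{-Ns}\rho))-L$. By the choice of $L$,
\[
 \nu\big(\log(1+e^{-Ns}\rho)\big)\le\eta^2N+2 .
\]
Hence $\nu(\rho>e^{N(s+\eta)})\le2\eta$. Also $\mu(1-x_1^2<e^{-2s-4\eta})\le e^{-N(s+2\eta)+o(N)}$. It follows that
\[
 Y=\{\rho\le e^{N(s+\eta)}\}\cap\{1-x_1^2\ge e^{-2s-4\eta}\}
\]
has $\nu(Y)\ge1-3\eta$.

Let $f^\circ$ be the probability density proportional to $e^\phi1_Y=e^{-w}\rho1_Y$. By Lemma~\ref{lem:axial} it depends only on $x_1$. The oscillation bound on $w$ gives $f^\circ\le e^{(3C+4)N}$. The same bound and Jensen's inequality give
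\[
 \cF(\phi)\ge\mathcal A(f^\circ)-N^{7/8}+\log\int_Ye^{-w}\de\nu\ge\mathcal A(f^\circ)-\nu(w)-6\eta(C+1)N-o(N).
\]
Combining this with \eqref{eq:upper} and \eqref{eq:lower} yields $\mathcal A(f)\ge\mathcal A(f^\circ)-8\eta(C+1)N$. Taking $\eta$ small completes the proof.
\end{proof}

\begin{remark}
Our argument gives no rate for the error terms in Theorem~\ref{thm:sphere}. We do not know whether that theorem holds on every homogeneous space of $SO(N)$. Corollary~\ref{cor:SO} confirms this when $k=2$ and $q_1=q_2$.
\end{remark}

\appendix
\section{Proof of the Perturbation Lemma}\label{app}

We use the standard mixed $p$-spin perturbation \cite[Chapter 3]{Pbook}. The argument is modeled on Talagrand's positivity principle, presented there, and on Panchenko's proof that overlap matrices are symmetric \cite{Ppotts}.

A symmetric, positive semidefinite random array $(R_{ij})_{i,j\ge1}$ with unit diagonal, whose law is invariant under finite permutations of the indices, satisfies the \emph{Ghirlanda--Guerra identities} if for every $n$ the conditional law of $R_{1,n+1}$ given $(R_{ij})_{i,j\le n}$ is
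\begin{equation}\label{eq:GG}
 \frac1n\,\vartheta+\frac1n\sum_{l=2}^n\delta_{R_{1l}},\qquad \vartheta=\mathrm{Law}(R_{12}).
\end{equation}
Panchenko's theorem \cite{Pultra}, combined with the Dovbysh--Sudakov representation, states that such an array is ultrametric: almost surely $R_{ij}\ge\min(R_{il},R_{jl})$ for all distinct $i,j,l$.

\begin{proof}[Proof of Lemma~\ref{lem:pert}]
Let $\beta=N^{1/4}$ and
\[
 h=\sum_{k=1}^Nc_kh_k,\qquad h_k(x)=\beta2^{-k}\,G_k\cdot x^{\otimes k}.
\]
Here the $G_k$ are standard Gaussian tensors and the $c_k$ are uniform on $[1,2]$, all independent. Since $1-t^k\le k(1-t)$ on $[-1,1]$, the Sudakov--Fernique inequality gives $\E\sup|h|=O(N^{3/4})$. Replacing $h$ by $0$ when $\sup|h|>N^{7/8}$ thus changes the expectations in the lemma by $o(1)$. So we may work with the untruncated field.

For replicas $x^1,x^2,\dots$, write $p^i=p(x^i)$ and
\[
 R_{ij}=x^i\cdot x^j,\qquad \Phi_{ij}=(y^i\wedge p^i)\cdot(y^j\wedge p^j)-|p^i||p^j|\,y^i\cdot y^j\in[-2,2].
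\]
We must show that $\E\<\Phi_{12}\>\le o(1)$. Suppose instead that $\E\<\Phi_{12}\>\ge2\eps>0$ along some sequence $(N,\pi,p)$.

\medskip\noindent\emph{Step 1: a limiting array.}
Let $\E^G$ denote Gaussian expectation, and regard $\varphi=\log\int e^h\de\pi$ as a convex function of one coefficient $c_k\in[0,3]$. Integration by parts gives $\E^G\varphi'=O(\beta^2)$, and Gaussian concentration gives $\E^G|\varphi-\E^G\varphi|=O(\beta)$. Hence $\int_1^2\E^G\varphi''\,\de c_k=O(\beta^2)$. Comparing $\varphi'$ with difference quotients of step $\beta^{-1/2}$ gives $\int_1^2\E^G|\varphi'-\E^G\varphi'|\,\de c_k=O(\beta^{3/2})$. Since $\varphi'$ and $\varphi''$ are the Gibbs mean and variance of $h_k$, the quantity
\[
 \Delta_k(c)=\beta^{-2}\,\E^G\big\<|h_k-\E^G\<h_k\>|\big\>
\]
has mean $O(\beta^{-1/2})$, uniformly in $k$. We can therefore fix deterministic coefficients $c=c(N)$ with $\E^G\<\Phi_{12}\>\ge\eps$ and $\sum_k2^{-k}\Delta_k(c)\to0$.

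For any function $|b|\le1$ of $x^1,\dots,x^n$, integration by parts in $\E^G\<b\,h_k(x^1)\>$ gives
\[
 \Big|n\E^G\<bR_{1,n+1}^k\>-\E^G\<b\>\,\E^G\<R_{12}^k\>-\sum_{l=2}^n\E^G\<bR_{1l}^k\>\Big|\le4^k\Delta_k(c)\to0 .
\]
Pass to a subsequential limit in law of the array $(R_{ij},\Phi_{ij})$. In the limit $\E\Phi_{12}\ge\eps$, and \eqref{eq:GG} holds even conditionally on the larger $\sigma$-field $\mathcal B_n=\sigma((R_{ij},\Phi_{ij})_{i,j\le n})$. In particular $R$ is ultrametric.

\medskip\noindent\emph{Step 2: a deterministic inequality.}
For any $n$ points and any $t\in[-1,1]$, put $\gamma=\max_{i\ne j}|R_{ij}-t|+2/n$. Let bars denote averages over the $n$ points. The Gram matrix of the vectors $x^i-\bar x$ is a compression of $(R_{ij}-t)$, so its operator norm is at most $n\gamma$. The same bound follows for the vectors $y^i-\bar y$. Therefore
\[
 \Big\|\frac1n\sum_i(y^i-\bar y)\otimes z^i\Big\|_{\rm HS}\le\sqrt\gamma
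\]
for any vectors or scalars $z^i$ of norm at most $1$. Taking $z^i=p^i$ and then $z^i=|p^i|$,
\[
 \big|\overline{y\wedge p}\big|\le|\bar y|\,\overline{|p|}+\sqrt{2\gamma}\le\big|\overline{|p|y}\big|+(1+\sqrt2)\sqrt\gamma .
\]
Both $\overline{y\wedge p}$ and $\overline{|p|y}$ have norm at most $1$. Taking the difference of their squared norms gives
\begin{equation}\label{eq:det}
 \frac1{n^2}\sum_{i,j\le n}\Phi_{ij}\le5\sqrt\gamma .
\end{equation}
This inequality passes to the limiting array.

\medskip\noindent\emph{Step 3: extending a pair of replicas.}
Let $[t,t')$ be an interval with $t\in[-1,1]$ and $\vartheta([t,t'))>0$. For $n\ge2$, let $A_n$ be the event that $R_{ij}\in[t,t')$ for all $i<j\le n$. On $A_n$, ultrametricity implies that either all or none of the overlaps $R_{i,n+1}$ are at least $t$, and that at most one of them is at least $t'$. Thus
\[
 1_{A_{n+1}}=1_{A_n}\Big(1\{R_{1,n+1}\ge t\}-\sum_{i\le n}1\{R_{i,n+1}\ge t'\}\Big).
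\]
By Step 1,
\[
 \P[A_{n+1}\mid\mathcal B_n]=1_{A_n}\Big(\frac{\vartheta([t,\infty))+n-1}n-\vartheta([t',\infty))\Big).
\]
The last factor is deterministic and at least $\vartheta([t,t'))$. Hence $\P[A_n]>0$, and $\E[\Phi_{12}\mid A_n]$ does not depend on $n$. By exchangeability and \eqref{eq:det},
\[
 \E[\Phi_{12}\mid A_2]=\lim_{n\to\infty}\E\Big[\frac1{n^2}\sum_{i,j\le n}\Phi_{ij}\;\Big|\;A_n\Big]\le5\sqrt{t'-t}.
\]
Covering $[-1,1]$ by disjoint intervals of arbitrarily small length gives $\E\Phi_{12}\le0$, a contradiction.
\end{proof}

\end{document}
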